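\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exm}[dfn]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vx}{\boldsymbol{\xi}}
\allowdisplaybreaks

\title{The Optimal Linear Rate for Quasi-Variational Inequalities with a Potential Part, and an Inertial Projection Algorithm that Attains It}
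\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inertial steps are added to projection algorithms for quasi-variational inequalities to make them faster, but the known rates show no gain. We determine exactly how much can be gained when the cost operator is the gradient of a smooth strongly convex function plus a Lipschitz operator. We give an inertial algorithm, with one gradient and one projection per iteration, that converges linearly on the whole range of constants which guarantees a unique solution. We prove that no first-order method, deterministic or randomized, has a better rate. This rate is the root of an explicit equation. For a gradient operator with constants $\mu<L$ and a feasible set that moves with modulus $\lambda$, the optimal number of iterations is of order $(\lambda_*-\lambda)^{-1}\log(1/\varepsilon)$, where $\lambda_*=2\sqrt{\mu L}/(L+\mu)$. The gain over gradient projection is of order $\sqrt{L/\mu}$, and the rate has a phase transition in $\lambda$. We also find the optimal rate per gradient evaluation when projections are free.
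\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $\A:H\to H$, and let $K:H\rightrightarrows H$ have nonempty, closed and convex values. The \textit{Quasi-Variational Inequality} (QVI) asks for a point $x_*\in K(x_*)$ with
\begin{equation}\label{QVI}
\langle \A(x_*),x-x_*\rangle\ge 0\quad\text{for all }x\in K(x_*).
\end{equation}
The usual hypothesis on the motion of the feasible set is
\begin{equation}\label{lam}
\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z\in H,
\end{equation}
where $P$ denotes the metric projection. It holds for every \emph{moving set} $K(x)=c(x)+K_0$ with a $\lambda$-Lipschitz mapping $c$; see \cite{NS}.\\

\noindent
The basic method for \eqref{QVI} is the gradient projection algorithm \cite{AJM}
\begin{equation}\label{GP}
x_{k+1}=T_\gamma(x_k),\qquad T_\gamma(x):=P_{K(x)}(x-\gamma\A(x)).
\end{equation}
Mijajlovi\'c et al.\ \cite{MJN} studied its relaxation
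\begin{equation}\label{RGP}
x_{k+1}=(1-\alpha_k)x_k+\alpha_kT_\gamma(x_k),\qquad \alpha_k\in(0,1].
\end{equation}
Inertial versions were proposed by Shehu et al.\ \cite{SGS} and \c{C}opur et al.\ \cite{Copur}, who proved strong convergence. Yao, Jolaoso and Shehu \cite{YJS} then obtained linear convergence for the scheme
\begin{equation}\label{YJS}
\left\{\begin{array}{l}
y_{k-1}=z_k+\frac{1-2\theta_{k-1}}{\theta_{k-1}}(z_k-z_{k-1}),\\[1mm]
x_k=T_\gamma(y_{k-1}),\\[1mm]
z_{k+1}=(1-\theta_k)z_k+\theta_kx_k,
\end{array}\right.
\end{equation}
with $\theta_k\in(0,1)$. An unusual feature of \eqref{YJS} is that its inertial factor can be arbitrarily large. The operator $\A$ is assumed to be $\mu$-strongly monotone and $L$-Lipschitz, with
\begin{equation}\label{NO}
\lambda+\sqrt{1-\mu^2/L^2}<1
\end{equation}
as in \cite{NO}. The proof uses only that $T_\gamma$ is a contraction, and it gives no improvement on the rate of \eqref{GP}. The evidence that inertia helps is numerical.\\

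\noindent
Condition \eqref{NO} can be weakened. Nesterov and Scrimali \cite{NS} treated all $\lambda<\mu/L$ by a two-level method which needs $O\big((\mu/L-\lambda)^{-1}\log(1/\varepsilon)\big)$ steps, up to a logarithmic factor. For a moving set and a gradient operator, Wachsmuth \cite{W} proved unique solvability under the sharp condition
\begin{equation}\label{lamstar}
\lambda<\lambda_*:=\frac{2\sqrt{\mu L}}{L+\mu}.
\end{equation}

\noindent
When $\A=\nabla f$ and the set does not move, the benefit of inertia is known exactly. Without constraints, the triple momentum method of Van Scoy et al.\ \cite{TMM} has rate $1-\sqrt{\mu/L}$, and Drori and Taylor \cite{DT} showed that this is optimal. Upadhyaya et al.\ \cite{Prox} recently attained the same rate for composite problems, which include a fixed convex constraint. For unconstrained linear operators close to a gradient, see Azizian et al.\ \cite{Az}. Two questions remain for QVIs. Does acceleration survive when the feasible set depends on the unknown? If it does, what is the best possible rate? To our knowledge, neither an accelerated rate nor a lower bound that reflects the motion of the set has been published.\\

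\noindent
{\bf Our Contributions.} We consider $\A=\nabla f+\B$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $\B$ is any $\beta$-Lipschitz operator. Of $K$ we assume only \eqref{lam}.
\begin{itemize}
\item We give an inertial projection algorithm with $\|x_k-x_*\|\le C\rho_*^k\|x_0-x_*\|$, where $\rho_*<1$ solves an explicit equation (Theorem \ref{upper}). This holds for all $(\mu,L,\beta,\lambda)$ that guarantee a unique solution.
\item We prove that every deterministic first-order method satisfies $\|x_k-x_*\|\ge\rho_*^k\|x_0-x_*\|$ on some moving set problem. Randomization and parallel queries do not improve the rate (Theorem \ref{lower}).
\item For $\B=0$ we show that $1-\rho_*$ lies between $(\lambda_*-\lambda)/4$ and $\lambda_*-\lambda$ (Corollary \ref{potential}). Thus the complexity is the reciprocal of the distance to the uniqueness threshold. The methods \eqref{GP}--\eqref{YJS} are slower by a factor of order $\sqrt{L/\mu}$ (Example \ref{plane}). The formula for $\rho_*$ changes at a critical modulus $\lambda_c$, which is about $3\lambda_*/4$ when $L/\mu$ is large.
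\item We also find the optimal rate when $K$ and $\B$ are known in advance, so that only gradients are counted (Theorem \ref{free}). For $\B=0$, even unlimited projections do not change the order of the complexity.
\end{itemize}

\noindent
\textbf{Outline.} Section \ref{sec:pre} defines the problem class and the oracle, and proves three lemmas. Section \ref{sec:main} contains the algorithm, its rate and the lower bounds. Section \ref{sec:num} compares it with earlier algorithms, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
Throughout, $0<\mu<L$ and $\beta,\lambda\ge0$. We write $q:=\mu/L$ and $\ell:=L-\mu$.

\begin{dfn}
The class $\Q=\Q(\mu,L,\beta,\lambda)$ consists of the problems \eqref{QVI} with $\A=\nabla f+\B$ such that
\begin{itemize}
\item $f:H\to\mathbb R$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
\item $\B:H\to H$ is $\beta$-Lipschitz;
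\item $K$ has nonempty, closed and convex values and satisfies \eqref{lam}.
\end{itemize}
\end{dfn}

\begin{dfn}
A \emph{first-order method} knows $\mu,L,\beta,\lambda$ and a starting point $x_0$, and works in rounds $k=0,1,\dots$. In round $k$ it chooses finitely many points, depending in any way on the earlier answers. For each chosen point $y$ it receives $f(y)$, $\nabla f(y)$, $\B(y)$ and the whole set $K(y)$. It then outputs a point $x_{k+1}$. In a \emph{randomized} method, the choices also depend measurably on a random seed.
\end{dfn}

\noindent
One iteration of \eqref{GP}, \eqref{RGP} or \eqref{YJS} takes one round. For a nonempty closed convex set $\mathcal C$, we have $u=P_{\mathcal C}(z)$ if and only if
\begin{equation}\label{char}
u\in \mathcal C\quad\text{and}\quad\langle z-u,y-u\rangle\le0\ \text{ for all }y\in \mathcal C.
\end{equation}
It follows that
\begin{equation}\label{ray}
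u=P_{\mathcal C}(z)\quad\Longrightarrow\quad u=P_{\mathcal C}\big(u+t(z-u)\big)\ \text{ for all }t>0.
\end{equation}
It also follows that, for each $\gamma>0$, the solutions of \eqref{QVI} are the fixed points of $T_\gamma$.

Condition \eqref{NO} comes from adding the effect of moving the point to the effect of moving the set. The next lemma shows that it is enough to add their squares.

\begin{lem}\label{pyth}
If \eqref{lam} holds, then for all $x,x',z,z'\in H$,
\[
\|P_{K(x)}(z)-P_{K(x')}(z')\|^2\le\|z-z'\|^2+\lambda^2\|x-x'\|^2.
\]
\end{lem}
\begin{proof}
Put $\epsilon=\lambda\|x-x'\|$, $u=P_{K(x)}(z)$, $u'=P_{K(x')}(z')$, $p=z-u$ and $p'=z'-u'$. For $t>0$ let
\[
u_t=P_{K(x')}(u+tp),\qquad p_t=p+(u-u_t)/t.
\]
By \eqref{ray} and \eqref{lam}, $\|u_t-u\|\le\epsilon$. By \eqref{char}, $\langle p_t,u'-u_t\rangle\le0$ and $\langle p',u_t-u'\rangle\le0$. Hence $\langle p_t-p',u_t-u'\rangle\ge0$, and so $\langle p_t-p',u-u'\rangle\ge-\epsilon\|p_t-p'\|$. As $t\to\infty$ we have $p_t\to p$. Therefore
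\[
\|z-z'\|^2\ge\|u-u'\|^2-2\epsilon\|p-p'\|+\|p-p'\|^2\ge\|u-u'\|^2-\epsilon^2.\qedhere
\]
\end{proof}

\noindent
We split the identity by means of
\[
G(y):=\tfrac1L\nabla f(y)-qy,\qquad Z(y):=y-\tfrac1L\nabla f(y),\qquad G(y)+Z(y)=(1-q)y.
\]
The following inequality is known. It underlies the off-by-one constraint of \cite{LRP} and the analysis in \cite{TMM}.

\begin{lem}\label{breg}
For each $x_*\in H$ there is a function $D:H\to[0,\infty)$ with $D(x_*)=0$ and
\begin{equation}\label{Dineq}
D(y)\le D(y')+\langle G(y)-G(x_*),Z(y)-Z(y')\rangle\quad\text{for all }y,y'\in H.
\end{equation}
\end{lem}
\begin{proof}
The function $h=\frac1Lf-\frac q2\|\cdot\|^2$ is convex, and its gradient $G$ is $(1-q)$-Lipschitz. By \cite[Theorem 2.1.5]{Nes}, whose proof is valid in Hilbert spaces,
\[
I(y,y'):=(1-q)\big(h(y)-h(y')-\langle G(y'),y-y'\rangle\big)-\tfrac12\|G(y)-G(y')\|^2\ge0.
\]
Expanding the terms gives
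\[
I(y',x_*)=I(y',y)+I(y,x_*)+\langle G(y)-G(x_*),Z(y')-Z(y)\rangle.
\]
So $D=I(\cdot,x_*)$ has the required properties.
\end{proof}

\begin{lem}\label{exist}
For every problem in $\Q$, the mapping $T_{2/(L+\mu)}$ is Lipschitz with constant
\[
\rho_0:=\sqrt{\lambda^2+\Big(\frac{L-\mu+2\beta}{L+\mu}\Big)^2}.
\]
In particular, the problem has a unique solution $x_*$ if $\rho_0<1$.
\end{lem}
\begin{proof}
Taking $y'=x_*$ in \eqref{Dineq}, with $x_*$ arbitrary, shows that increments of $G$ and $Z$ have a nonnegative inner product. Hence $Z-G$ is $(1-q)$-Lipschitz, as $Z+G$ is. Since $y-\frac2{L+\mu}\nabla f(y)=(Z(y)-G(y))/(1+q)$, the claim follows from Lemma \ref{pyth} and Banach's fixed point theorem.
\end{proof}

\section{Main Results}\label{sec:main}
We work under the following condition. Example \ref{plane} shows that uniqueness fails without it.

\begin{asm}\label{ass}
$\rho_0<1$.
\end{asm}

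\noindent
This implies $\beta<\mu$, and hence $\underline\rho:=\sqrt{\lambda^2+\beta^2/\mu^2}<\rho_0$. For $\rho\in(\underline\rho,1]$ put
\[
\sigma:=\sqrt{\rho^2-\lambda^2},\qquad \bar\mu:=\mu\sigma-\beta,\qquad \bar L:=L\sigma-\beta.
\]
Then $\bar L=\bar\mu+\ell\sigma>\bar\mu>0$. For $\theta>0$ define
\begin{align}
\Psi(\rho,\theta)&:=(1+\rho^2)(\bar L+\bar\mu)-(1-\rho^2)\Big(\theta\bar L+\frac{\bar\mu}{\theta}\Big)-2\rho^2\ell,\label{Psi}\\
\Theta(\rho)&:=\max\Big\{1-\rho^2,\ \sqrt{\bar\mu/\bar L}\Big\}\in(0,1).\label{Theta}
\end{align}
For $\rho<1$ we have
\begin{equation}\label{branch1}
\Psi(\rho,1-\rho^2)=\rho^2\big[(3-\rho^2)\bar L+\bar\mu-2\ell\big].
\end{equation}

\begin{lem}\label{root}
The equation
\begin{equation}\label{rate}
\Psi(\rho,\Theta(\rho))=0
\end{equation}
has a solution in $(\underline\rho,1)$.
\end{lem}
\begin{proof}
The left side is continuous in $\rho$. At $\rho=1$ it equals $2[(L+\mu)\sqrt{1-\lambda^2}-2\beta-\ell]$, which is positive by Assumption \ref{ass}. Now let $\rho\downarrow\underline\rho$, so that $\bar\mu\to0$. If $\beta=0<\lambda$, then also $\bar L\to0$, and the left side tends to $-2\lambda^2\ell<0$. In the other cases $\Theta(\rho)=1-\rho^2$ near $\underline\rho$. The bracket in \eqref{branch1} then has a limit not exceeding $\ell\,[(3-\underline\rho^2)\underline\rho-2]<0$.
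\end{proof}

\noindent
We fix a solution $\rho_*\in(\underline\rho,1)$ of \eqref{rate} and put $\theta_*:=\Theta(\rho_*)$. Remark \ref{unique} will show that there is only one.

\begin{algorithm}[H]
\caption{Optimal Inertial Projection Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Take $\theta\in(0,1]$ and $x_0\in H$. Put $\gamma=\frac{1+\theta}{\theta L+\mu}$, $y_0=x_0$ and $z_0=x_0-\frac1L\nabla f(x_0)$.
\State For $k=0,1,\dots$ compute
\begin{equation}\label{it}
\left\{\begin{array}{l}
z_{k+1}=y_k-\frac1L\nabla f(y_k),\\[2mm]
v_k=z_{k+1}+\frac{1-\theta}{\theta+q}(z_{k+1}-z_k)+\frac{1-q}{\theta+q}(z_{k+1}-y_k),\\[2mm]
x_{k+1}=P_{K(x_k)}\big(v_k-\gamma\B(x_k)\big),\\[2mm]
y_{k+1}=\frac{\theta-q}{1-q}\,x_{k+1}+\frac{1-\theta}{1-q}\Big(z_{k+1}+\frac1{\gamma L}(x_{k+1}-v_k)\Big).
\end{array}\right.
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{rem}$\,$\\
(a) An iteration uses $\nabla f(y_k)$, $\B(x_k)$ and one projection onto $K(x_k)$, so it takes one round. For $\theta=1$ we recover \eqref{GP} with $\gamma=2/(L+\mu)$.\\[1mm]
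(b) For small $\theta>q$, the iteration follows the pattern of \eqref{YJS}: an extrapolation with a factor of order $1/\theta$, a projection, and an average that gives the projected point a weight $O(\theta)$. The main change is that the gradient is taken at the averaged point instead of the extrapolated one.\\[1mm]
(c) For $K\equiv H$, $\B=0$ and $\theta=2\sqrt q-q$, Algorithm \ref{alg} is the triple momentum method \cite{TMM}. The idea of projecting the long-step sequence goes back to \cite{AT}. It is also used in \cite{Prox}, with a correction term like the one in the last line of \eqref{it}. Our coefficients and proof are different, since the proof in \cite{Prox} compares consecutive projections onto one fixed set.
\end{rem}

\noindent We first prove the upper bound.

\begin{thm}\label{upper}
Let Assumption \ref{ass} hold, and let $\rho\in(\underline\rho,1)$ and $\theta\in[1-\rho^2,1]$ satisfy $\Psi(\rho,\theta)\ge0$. There is a constant $C$, depending only on $\mu,L,\lambda,\rho,\theta$, such that on every problem in $\Q$ Algorithm \ref{alg} satisfies
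\[
\|x_k-x_*\|\le C\rho^k\|x_0-x_*\|\quad\text{for all }k\ge0.
\]
In particular, this holds with $\rho=\rho_*$ and $\theta=\theta_*$.
\end{thm}

\begin{proof}
Put $z_*=Z(x_*)$ and $v_*=x_*-\gamma\nabla f(x_*)$. The constant sequences $x_k=y_k=x_*$, $z_k=z_*$, $v_k=v_*$ satisfy \eqref{it}. A hat denotes the deviation from these values, and $\hat g_k:=G(y_k)-G(x_*)$. Define
\[
s=\frac{1-\theta}{1+\theta},\qquad t=\frac{\theta-q}{\theta+q},\qquad \tau=s+t=\frac{2\theta(1-q)}{(1+\theta)(\theta+q)}>0.
\]

\noindent\emph{Step 1: the gradient step.}
Let $w_k=\hat z_{k+1}-(1-\theta)\hat z_k$. Since $\hat g_k=(1-q)\hat y_k-\hat z_{k+1}$, the second and fourth lines of \eqref{it} give
\begin{align}
w_k-\hat g_k&=2\hat z_{k+1}-(1-\theta)\hat z_k-(1-q)\hat y_k=(\theta+q)\hat v_k,\label{minus}\\
w_{k+1}+\hat g_{k+1}&=(1-q)\hat y_{k+1}-(1-\theta)\hat z_{k+1}=(\theta+q)(\tau\hat x_{k+1}-s\hat v_k).\label{plus}
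\end{align}
Apply \eqref{Dineq} at $y=y_{k+1}$, once with $y'=y_k$ and weight $1-\theta$, and once with $y'=x_*$ and weight $\theta$. The sum is
\[
D(y_{k+1})\le(1-\theta)D(y_k)+\langle\hat g_{k+1},w_{k+1}\rangle.
\]
Put $D_k=4D(y_k)/(\theta+q)^2$. From $4\langle g,w\rangle=\|w+g\|^2-\|w-g\|^2$, \eqref{minus}, \eqref{plus} and $1-\theta\le\rho^2$, we obtain
\begin{equation}\label{step1}
\|\hat v_{k+1}\|^2+D_{k+1}\le\rho^2D_k+\|\tau\hat x_{k+1}-s\hat v_k\|^2.
\end{equation}

\noindent\emph{Step 2: the meaning of $\Psi\ge0$.}
We have $0\le s\le1-\theta\le\rho^2<\rho$. So we may define
\[
\nu=\rho^2-s^2>0,\qquad m=1+\frac{s\tau}{\nu}=\frac{\rho^2+st}{\nu}\ge1,\qquad r=\frac{\rho\tau}{\nu}>0,\qquad n=\frac{m\sigma}{\rho}\le m.
\]
Direct expansion gives
\begin{align*}
(1+\theta)(\theta+q)\,\nu m&=(1+\rho^2)(1+q)\theta-(1-\rho^2)(\theta^2+q),\\
(1+\theta)(\theta+q)\,\nu r\rho&=2\rho^2\theta(1-q),\\
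(1+\theta)(\theta+q)\,\nu\gamma L&=2(1+\rho^2)\theta-(1-\rho^2)(1+\theta^2).
\end{align*}
Multiplying these by $L\sigma$, $-L$ and $-\beta$ and adding, we find
\begin{equation}\label{meaning}
L(1+\theta)(\theta+q)\,\nu\,(m\sigma-r\rho-\gamma\beta)=\theta\,\Psi(\rho,\theta).
\end{equation}
Hence $(n-r)\rho\ge\gamma\beta\ge0$.\\

\noindent\emph{Step 3: the projection step.}
Let $d_k=\hat v_k+(m-1)\hat x_{k+1}$. Completing the square yields
\begin{equation}\label{square}
\rho^2\|\hat v_k\|^2-\|\tau\hat x_{k+1}-s\hat v_k\|^2=\nu\big(\|d_k\|^2-r^2\|\hat x_{k+1}\|^2\big).
\end{equation}
By \eqref{ray},
\[
x_{k+1}=P_{K(x_k)}\Big(\tfrac1m\big(v_k+(m-1)x_{k+1}-\gamma\B(x_k)\big)\Big),
\]
and the same identity holds for the constant sequences. Lemma \ref{pyth} therefore gives
\begin{equation}\label{usepyth}
m^2\|\hat x_{k+1}\|^2\le\big(\|d_k\|+\gamma\beta\|\hat x_k\|\big)^2+m^2\lambda^2\|\hat x_k\|^2.
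\end{equation}
Put $X=\rho\|\hat x_k\|$. The last term of \eqref{usepyth} equals $(m^2-n^2)X^2$. By Step 2 and the Cauchy--Schwarz inequality, the term before it is at most
\[
\big(\|d_k\|+(n-r)X\big)^2\le n\Big(\frac{\|d_k\|^2}{r}+(n-r)X^2\Big).
\]
Thus $m^2\|\hat x_{k+1}\|^2\le\frac nr\|d_k\|^2+(m^2-nr)X^2$. With $\delta:=\nu r(m^2-nr)/n\ge0$, this reads
\[
\nu\big(\|d_k\|^2-r^2\|\hat x_{k+1}\|^2\big)\ge\delta\big(\|\hat x_{k+1}\|^2-\rho^2\|\hat x_k\|^2\big).
\]
In view of \eqref{square},
\begin{equation}\label{step3}
\|\tau\hat x_{k+1}-s\hat v_k\|^2+\delta\|\hat x_{k+1}\|^2\le\rho^2\big(\|\hat v_k\|^2+\delta\|\hat x_k\|^2\big).
\end{equation}

\noindent\emph{Step 4: conclusion.}
Let $V_k=\|\hat v_k\|^2+D_k+\delta\|\hat x_k\|^2$. Adding \eqref{step1} and \eqref{step3} gives $V_{k+1}\le\rho^2V_k$. Using \eqref{step3} again,
\[
\tau\|\hat x_{k+1}\|\le\|\tau\hat x_{k+1}-s\hat v_k\|+s\|\hat v_k\|\le(\rho+s)\sqrt{V_k}\le2\rho^{k+1}\sqrt{V_0}.
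\]
It remains to bound $V_0$. By \eqref{Dineq}, $0\le D(x_0)\le\langle\hat g_0,\hat z_1\rangle$. Since $z_0=z_1$, \eqref{minus} gives $(\theta+q)\hat v_0=\theta\hat z_1-\hat g_0$. So $4D(x_0)$ and $(\theta+q)^2\|\hat v_0\|^2$ are both at most $\|\hat z_1+\hat g_0\|^2=(1-q)^2\|\hat x_0\|^2$. Hence
\begin{equation}\label{V0}
V_0\le\Big[2\Big(\frac{1-q}{\theta+q}\Big)^2+\delta\Big]\|x_0-x_*\|^2,
\end{equation}
which completes the proof.
\end{proof}

\noindent The next theorem shows that no method has a better rate.

\begin{thm}\label{lower}
Let Assumption \ref{ass} hold, let $H$ be infinite-dimensional, and let $x_0\in H$.
\begin{itemize}
\item[(i)] For every deterministic first-order method there is a moving set problem in $\Q$, with $x_*\ne x_0$, on which
\[
\|x_k-x_*\|\ge\rho_*^k\|x_0-x_*\|\quad\text{for all }k\ge0.
\]
\item[(ii)] Let $0<\rho<\rho_*$ and $\eta>0$. For every randomized first-order method there is such a problem on which, with probability at least $1-\eta$,
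\[
\|x_k-x_*\|\ge\tfrac12\rho^k\|x_0-x_*\|\quad\text{for all }k\ge0.
\]
\end{itemize}
\end{thm}

\noindent
The hard problem is a chain of planes, of which each round reveals only one. The function $f$ is modelled on those of Drori and Taylor \cite{DT}, whose chain consists of lines. A second dimension is needed here because the moving set keeps $\A(x_*)$ at an angle to $x_*$. The adaptive choice of the planes is the resisting oracle of \cite{NY}, and the use of a margin against randomized methods follows \cite{WS}. We first construct one link of the chain.

\begin{lem}\label{link}
Evaluate $\sigma,\bar\mu,\bar L$ at $\rho_*$, and let $\vx=(\sigma,\lambda)\in\mathbb R^2$, so that $|\vx|=\rho_*$. There are $\va,\vb,\vd\in\mathbb R^2$ and $M\ge0$ such that
\[
\va+\vb=\ell\vx,\qquad a_1=-\bar\mu,\qquad\langle\vb,\vd\rangle<0,
\]
and
\begin{equation}\label{M}
\langle\vb,\va-(1-\rho_*^2)\vd\rangle=\langle\vd,\vd-\va\rangle=M.
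\end{equation}
Moreover, $M=0$ if $\theta_*^2=\bar\mu/\bar L$.
\end{lem}

\begin{proof}
Write $R=\rho_*^2$ and $\Psi=\Psi(\rho_*,\theta)$. Take $\va=(-\bar\mu,p)$ and $\vb=(\bar L,\ell\lambda-p)$, with $p\in\mathbb R$ to be chosen. Then $\va+\vb=\ell\vx$. Consider
\begin{align}
F(\theta)&:=|\va+\theta\vb|^2-R|\va-\theta\vb|^2\nonumber\\
&\phantom{:}=(1-R)\big(|\va|^2+\theta^2|\vb|^2\big)+2(1+R)\theta\langle\va,\vb\rangle.\label{F}
\end{align}
Since $0<1-\theta_*\le R<\rho_*$, the number $N=R(1+\theta)^2-(1-\theta)^2$ is positive for $\theta$ near $\theta_*$.

The first coordinates contribute $F_1=(\theta\bar L-\bar\mu)^2-R(\theta\bar L+\bar\mu)^2$ to $F$. We use the identity
\[
(Rx^2-y^2)(Ru^2-v^2)=(Rxu+yv)^2-R(xv+yu)^2
\]
with $x=1+\theta$, $y=1-\theta$, $u=\theta\bar L+\bar\mu$ and $v=\theta\bar L-\bar\mu$. Here $Rxu+yv=\theta(\Psi+2R\ell)$ and $xv+yu=2\theta\ell\sigma$, so
\[
NF_1=4R\theta^2\ell^2\sigma^2-\theta^2(\Psi+2R\ell)^2.
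\]
The second coordinates contribute
\[
\big((1-\theta)p+\theta\ell\lambda\big)^2-R\big((1+\theta)p-\theta\ell\lambda\big)^2=\frac{4R\theta^2\ell^2\lambda^2}{N}-N\big(p-\pi(\theta)\big)^2,
\]
where $\pi(\theta)=\theta\ell\lambda\,(1-\theta+R(1+\theta))/N$. As $\sigma^2+\lambda^2=R$, the total is
\[
F(\theta)=-\frac{\theta^2\,\Psi\,(\Psi+4R\ell)}{N}-N\big(p-\pi(\theta)\big)^2.
\]
Choose $p=\pi(\theta_*)$. We have $\Psi=0$ at $\theta_*$, and $\partial_\theta\Psi=-(1-R)(\bar L-\bar\mu/\theta^2)$. Therefore
\[
F(\theta_*)=0,\qquad M:=\tfrac14F'(\theta_*)=\frac{R\ell(1-R)}{N}\,(\theta_*^2\bar L-\bar\mu).
\]
By \eqref{Theta}, $M\ge0$, and either $M=0$ or $\theta_*=1-R$.

Let $\vd=\frac12(\va-\theta_*\vb)$. From \eqref{F},
\begin{align*}
\langle\vb,\va-(1-R)\vd\rangle&=\frac{1+R}2\langle\va,\vb\rangle+\frac{1-R}2\theta_*|\vb|^2=\frac{F'(\theta_*)}4=M,\\
\langle\vd,\vd-\va\rangle&=\frac{\theta_*^2|\vb|^2-|\va|^2}{4}=\frac{\theta_*F'(\theta_*)-F(\theta_*)}{4(1-R)}=\frac{\theta_*M}{1-R}=M.
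\end{align*}
Finally, $F(\theta_*)=0$ forces $\langle\va,\vb\rangle\le0$, and $\vb\neq0$ because $\bar L>0$. Hence $\langle\vb,\vd\rangle<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The class $\Q$ is invariant under translations, so we may take $x_0=0$. We identify $H$ with $E\times E$, where $E$ is an infinite-dimensional Hilbert space. For $\va\in\mathbb R^2$ and $e\in E$ we write $\va\otimes e=(a_1e,a_2e)$.

In case (i) let $\rho=\rho_*$ and $\epsilon=0$. In case (ii) choose $\epsilon>0$ so small that
\begin{equation}\label{eps}
\epsilon\le\min\{\rho_*-\rho,\ \rho_*/2\},\qquad \ell\epsilon\big(|\va-\vd|+|\vd|\big)\le(\rho_*^2-\rho^2)\,|\langle\vb,\vd\rangle|.
\end{equation}
These inequalities hold in case (i) as well.\\

\noindent\emph{Step 1: the problem.}
Given an orthonormal sequence $e_0,e_1,\dots$ in $E$, put
\[
\bar e=\sum_{j\ge0}\rho^je_j,\qquad u=\vb\otimes\bar e,\qquad p_k=\va\otimes\sum_{j<k}\rho^je_j+\rho^k\,\vd\otimes e_k\quad(k\ge0).
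\]
Let $\mathcal C$ be the closed convex hull of the points $p_k$. With $(\cdot)_+$ denoting the positive part, define
\begin{align}
f(y)&=\frac\mu2\|y\|^2+\frac1\ell\max_{p\in\mathcal C}\Big\{\langle p,\ell y-u\rangle-\frac12\|p\|^2\Big\},\nonumber\\
S(y)&=e_0+\sum_{j\ge0}\Big(\rho_*^{-1}\langle y,\vx\otimes e_j\rangle-(\rho_*-\rho)\rho^j\Big)_+e_{j+1},\nonumber\\
\B(y)&=(-\beta S(y),0),\qquad K(y)=E\times\{\lambda S(y)\}.\label{BK}
\end{align}
The function $f$ is $\mu$-strongly convex, and $\nabla f(y)=\mu y+P_{\mathcal C}(\ell y-u)$ is $L$-Lipschitz. The mapping $S$ is nonexpansive because the vectors $\rho_*^{-1}\vx\otimes e_j$ are orthonormal. So we have defined a moving set problem in $\Q$.

Its solution is $x_*=\vx\otimes\bar e$. Indeed, $S(x_*)=\bar e$, so $x_*\in K(x_*)$. Also $\ell x_*-u=\va\otimes\bar e=\lim p_k\in\mathcal C$, so $\nabla f(x_*)=(\mu\vx+\va)\otimes\bar e$. The first component of $\A(x_*)$ is thus $(\mu\sigma-\bar\mu-\beta)\bar e=0$, and $\A(x_*)$ is orthogonal to $K(x_*)-x_*=E\times\{0\}$.\\

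\noindent\emph{Step 2: a round reveals one plane.}
The \emph{$k$-th truncation} of the problem is obtained by replacing $\mathcal C$ with $\mathcal C_k=\operatorname{conv}\{p_0,\dots,p_k\}$ and keeping only the terms $j<k$ in $S$. It depends only on $e_0,\dots,e_k$, since the later terms of $u$ are orthogonal to $\mathcal C_k$.

For $y=(y',y'')\in H$ let $y^{(j)}=(\langle y',e_j\rangle,\langle y'',e_j\rangle)\in\mathbb R^2$. We claim that if
\begin{equation}\label{blind}
|y^{(j)}|\le\epsilon\rho^j\quad\text{for all }j\ge k,
\end{equation}
then the problem and its $k$-th truncation give the same answer at $y$.

For $S$, and hence for $\B$ and $K$, this follows from $\epsilon\le\rho_*-\rho$. For $f$ and $\nabla f$ we must show that the point
\[
p:=P_{\mathcal C_k}(\ell y-u)=\sum_{i\le k}\alpha_ip_i\qquad\Big(\alpha_i\ge0,\ \sum_{i\le k}\alpha_i=1\Big)
\]
equals $P_{\mathcal C}(\ell y-u)$. By \eqref{char}, we need $\langle u-\ell y+p,\,p_j-p\rangle\ge0$ for all $j$. This holds for $j\le k$, so it suffices to prove
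\begin{equation}\label{need}
\langle u-\ell y+p,\ p_j-p_k\rangle\ge0\quad\text{for all }j>k.
\end{equation}
We have $p_{i+1}-p_i=\rho^i(\va-\vd)\otimes e_i+\rho^{i+1}\vd\otimes e_{i+1}$. For $i\ge k$, \eqref{M} and \eqref{blind} give
\begin{align*}
\langle u,p_{i+1}-p_i\rangle&=\rho^{2i}\langle\vb,\va-(1-\rho^2)\vd\rangle=\rho^{2i}\big(M+(\rho_*^2-\rho^2)|\langle\vb,\vd\rangle|\big),\\
|\langle\ell y,p_{i+1}-p_i\rangle|&\le\rho^{2i}\ell\epsilon\big(|\va-\vd|+|\vd|\big).
\end{align*}
Summing over $k\le i<j$ and using \eqref{eps} and $M\ge0$, we obtain
\[
\langle u-\ell y,p_j-p_k\rangle\ge\rho^{2k}M.
\]
The vector $p_j-p_k$ is orthogonal to $p_0,\dots,p_{k-1}$. Hence, by \eqref{M},
\[
\langle p,p_j-p_k\rangle=\alpha_k\rho^{2k}\langle\vd,\va-\vd\rangle=-\alpha_k\rho^{2k}M.
\]
Since $\alpha_k\le1$, this proves \eqref{need} and the claim.\\

\noindent\emph{Step 3: the choice of the planes.}
We run the method and answer round $k$ with the $k$-th truncation. Let $Y_k$ consist of $x_k$ and the points chosen in round $k$. The finite set $Y_0\cup\dots\cup Y_k$ is determined by $e_0,\dots,e_{k-1}$ and the seed. We want a unit vector $e_k$, orthogonal to $e_0,\dots,e_{k-1}$, such that
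\begin{equation}\label{good}
|y^{(k)}|\le\epsilon\rho^k\quad\text{for all }y\in Y_0\cup\dots\cup Y_k.
\end{equation}
In case (i), take $e_k$ orthogonal to both components of all these points.

In case (ii), take any orthonormal sequence orthogonal to $e_0,\dots,e_{k-1}$. For each seed, its inner products with these components tend to zero by Bessel's inequality. So some member $e_k$ of the sequence, chosen independently of the seed, violates \eqref{good} with probability at most $2^{-k-1}\eta$. A run is abandoned at its first violation.

This defines the problem. In case (i) always, and in case (ii) with probability at least $1-\eta$, \eqref{good} holds for all $k$. Then every point of $Y_k$ satisfies \eqref{blind}. By Step 2, the run coincides with the run of the method on the problem itself. Moreover,
\[
\|x_k-x_*\|^2\ge\sum_{j\ge k}|x_k^{(j)}-\rho^j\vx|^2\ge(\rho_*-\epsilon)^2\sum_{j\ge k}\rho^{2j}=\Big(1-\frac\epsilon{\rho_*}\Big)^2\rho^{2k}\|x_*\|^2.
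\]
Both assertions follow.
\end{proof}

\begin{rem}\label{unique}
Theorems \ref{upper} and \ref{lower} were proved for an arbitrary solution of \eqref{rate}. Applying Theorem \ref{lower} to Algorithm \ref{alg} shows that there cannot be two. We write $\rho_*(\beta,\lambda)$ and $\theta_*(\beta,\lambda)$ when the dependence matters. The same argument shows that $\rho_*$ is nondecreasing in $\beta$ and $\lambda$, because the classes $\Q$ are nested.
\end{rem}

\noindent
We now specialize to $\A=\nabla f$, that is, $\beta=0$. Assumption \ref{ass} then becomes \eqref{lamstar}. Put
\[
\omega=\frac{1-\sqrt q}{1+\sqrt q},\qquad\phi(\rho)=\rho\,\frac{\rho^2-\omega^2}{\rho^2+\omega^2},\qquad\rho_c=\sqrt{1-\sqrt q},
\]
and
\[
\lambda_c=\phi(\rho_c)=\rho_c\,\frac{3\sqrt q+q}{2+\sqrt q+q}.
\]
Then $\phi(1)=\lambda_*$, and $\lambda_c/\lambda_*\to3/4$ as $q\to0$.

\begin{cor}\label{potential}
Let $\beta=0$ and $0\le\lambda<\lambda_*$.
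\begin{itemize}
\item[(i)] If $\lambda<\lambda_c$, then $\theta_*=1-\rho_*^2$, and $\rho_*$ is the solution in $(\lambda,\rho_c)$ of
\[
(3+q-\rho^2)\sqrt{\rho^2-\lambda^2}=2(1-q).
\]
If $\lambda\ge\lambda_c$, then $\theta_*=\sqrt q$, and $\rho_*$ is the solution in $[\rho_c,1)$ of $\phi(\rho)=\lambda$.
\item[(ii)] $\frac14(\lambda_*-\lambda)\le1-\rho_*\le\lambda_*-\lambda$.
\item[(iii)] With $\theta=\theta_*$, Algorithm \ref{alg} satisfies
\[
\|x_{k+1}-x_*\|\le\sqrt{2L/\mu}\ \rho_*^k\,\|x_0-x_*\|.
\]
With $\theta=\sqrt q$, which requires no knowledge of $\lambda$, the same bound holds with $1-\frac14(\lambda_*-\lambda)$ in place of $\rho_*$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Here $\Theta(\rho)=\max\{1-\rho^2,\sqrt q\}$, and the two entries agree at $\rho_c$. Also
\[
\Psi(\rho,\sqrt q)=\ell\big[\sigma(\omega+\rho^2/\omega)-2\rho^2\big].
\]
For $\rho\ge\omega$, this has the sign of $\phi(\rho)-\lambda$. On $[\omega,1]$ we have $\phi'=1+\Lambda-\Lambda^2\in[1,\frac54]$, where $\Lambda=\phi(\rho)/\rho$. So \eqref{rate} has a solution in $[\rho_c,1)$ exactly when $\lambda\ge\lambda_c$, and that solution satisfies $\phi(\rho)=\lambda$. Otherwise $\rho_*<\rho_c$, and \eqref{branch1} gives the first equation.

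(ii) For $\lambda=0$ the solution is $1-\sqrt q$. By Remark \ref{unique}, $\rho_*\ge1-\sqrt q\ge\omega$ for all $\lambda$. The function $\Psi(\rho_*,\cdot)$ is largest at $\sqrt q$, so $\Psi(\rho_*,\sqrt q)\ge0$. This means
\begin{equation}\label{phi}
\lambda\le\phi(\rho_*).
\end{equation}
Hence $\lambda_*-\lambda\ge\phi(1)-\phi(\rho_*)\ge1-\rho_*$. In the other direction,
\begin{equation}\label{quarter}
\max\{\rho_*,\rho_c\}\le1-\tfrac14(\lambda_*-\lambda).
\end{equation}
For $\lambda\ge\lambda_c$ this follows from $\phi'\le\frac54$, and for $\lambda<\lambda_c$ from $1-\rho_c\ge\frac12\sqrt q\ge\frac14\lambda_*$.

(iii) We use the notation of the proof of Theorem \ref{upper}, with $\rho=\rho_*$ and $\theta=\theta_*\ge\sqrt q$. Then $t\ge0$, and $n=r$ by \eqref{meaning}. So
\[
\delta=\nu(m^2-r^2)=\rho^2-t^2\le1.
\]
Also $\delta=\nu m^2\lambda^2/\rho^2\ge\lambda^2$, because $\nu m\ge\rho^2$ and $m\ge1$. Lemma \ref{pyth} and \eqref{V0} give
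\[
\|\hat x_{k+1}\|^2\le\|\hat v_k\|^2+\lambda^2\|\hat x_k\|^2\le V_k\le\rho^{2k}\big[2(q^{-1/2}-1)^2+1\big]\|\hat x_0\|^2.
\]
The bracket is at most $2/q$. For the last assertion, apply this bound with $\max\{\lambda,\lambda_c\}$ in place of $\lambda$ and use \eqref{quarter}.
\end{proof}

\noindent
Consequently, for $\varepsilon\le q\le\frac12$, the least number of rounds that reduces the error by the factor $\varepsilon$ on all of $\Q(\mu,L,0,\lambda)$ is
\[
\frac{1}{\lambda_*-\lambda}\,\log\frac1\varepsilon
\]
up to absolute constant factors.

One may ask whether this cost arises only because the method has to discover $K$. Our last theorem gives the optimal rate when it does not.

\begin{thm}\label{free}
Let Assumption \ref{ass} hold. Suppose that methods are given the mappings $\B$ and $K$ in advance, so that rounds are spent only on $f$. There is a unique $\rho_\circ\in(0,1)$ with
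\[
\rho_\circ=\rho_*(\rho_\circ\beta,\rho_\circ\lambda),
\]
and it is the optimal rate in the following sense.
\begin{itemize}
\item[(i)] Run Algorithm \ref{alg} with $\theta=\theta_*(\rho_\circ\beta,\rho_\circ\lambda)$, defining $x_{k+1}$ by the equation
\[
x_{k+1}=P_{K(x_{k+1})}\big(v_k-\gamma\B(x_{k+1})\big).
\]
Then $\|x_k-x_*\|\le C\rho_\circ^k\|x_0-x_*\|$ on $\Q$, where $C$ depends only on $\mu,L,\beta,\lambda$.
\item[(ii)] Theorem \ref{lower} holds for these methods with $\rho_\circ$ in place of $\rho_*$.
\end{itemize}
If $\beta=0$, then $\log(1/\rho_\circ)\le(\lambda_*-\lambda)/(1-\lambda_*^2)$.
\end{thm}

\begin{proof}
Replace $(\beta,\lambda)$ by $(\rho\beta,\rho\lambda)$ in \eqref{rate}. Then $\sigma=\rho\sqrt{1-\lambda^2}$, and $\bar L>\bar\mu>0$ are proportional to $\rho$. The left side of \eqref{rate} is continuous on $(0,1]$ and positive at $1$. By \eqref{branch1} it is negative near $0$. So $\rho_\circ$ exists, and its uniqueness will follow from (i) and (ii).

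(i) We have $\gamma\le1/\mu$, so $\lambda^2+\gamma^2\beta^2\le\underline\rho^2<1$. By Lemma \ref{pyth}, $x_{k+1}$ is the fixed point of a contraction that does not involve $f$. Follow the proof of Theorem \ref{upper} with $\rho=\rho_\circ$. Identity \eqref{meaning}, applied to $(\rho_\circ\beta,\rho_\circ\lambda)$, gives $m\sqrt{1-\lambda^2}=r+\gamma\beta$. Inequality \eqref{usepyth} now has $\hat x_{k+1}$ in place of $\hat x_k$, so $\|d_k\|\ge r\|\hat x_{k+1}\|$. By \eqref{square}, inequality \eqref{step3} holds with $\delta=0$. Steps 1 and 4 are unchanged.

(ii) Construct $f$ and $x_*$ as in the proof of Theorem \ref{lower}, for the constants $(\rho_\circ\beta,\rho_\circ\lambda)$. Then $x_*=\rho_\circ(\sqrt{1-\lambda^2},\lambda)\otimes\bar e$, and the first component of $\nabla f(x_*)$ is $\rho_\circ\beta\bar e$. Define $\B$ and $K$ by \eqref{BK}, with the original $\beta,\lambda$ and the nonexpansive mapping
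\[
S(y',y'')=\sqrt{1-\lambda^2}\,y'+\lambda y''.
\]
Since $S(x_*)=\rho_\circ\bar e$, the point $x_*$ is the solution. The mappings $\B$ and $K$ do not depend on the vectors $e_j$, so they can be disclosed at the start. Steps 2 and 3 of that proof apply as before.

Finally, let $\beta=0$. Inequality \eqref{phi}, applied to $\rho_\circ\lambda$, gives $\lambda\le(\rho_\circ^2-\omega^2)/(\rho_\circ^2+\omega^2)$. As $\omega^2=(1-\lambda_*)/(1+\lambda_*)$, we obtain
\[
\log\frac1{\rho_\circ}\le\operatorname{artanh}\lambda_*-\operatorname{artanh}\lambda\le\frac{\lambda_*-\lambda}{1-\lambda_*^2}.\qedhere
\]
\end{proof}

\begin{rem}\label{final}$\,$\\
(a) For $\beta=0$ and $\lambda\ge\lambda_c$, affine problems are already the hardest ones. Indeed, $M=0$ in Lemma \ref{link}. In the proof of Theorem \ref{lower}(i), replace convex hulls by affine hulls and omit the positive parts in $S$. Then \eqref{need} holds with equality, so the proof goes through with quadratic $f$ and affine $S$.\\[1mm]
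(b) Our results cover every problem treated in \cite{YJS}. If $\A$ is $\mu_0$-strongly monotone and $L_0$-Lipschitz, take $\mu=L_0^2/\mu_0$ and $f=\frac\mu2\|\cdot\|^2$. Then $\B=\A-\nabla f$ is Lipschitz with $\beta=\mu\sqrt{1-\mu_0^2/L_0^2}$. For $L$ close to $\mu$, Assumption \ref{ass} holds whenever $\lambda<\mu_0/L_0$, the condition of \cite{NS}. Optimality, however, refers to the class $\Q$. We do not claim that this particular splitting gives the best rate for strongly monotone Lipschitz operators.
\end{rem}

\section{Numerical Examples}\label{sec:num}
The comparisons in this section come from exact formulas; no simulation is involved.

\begin{exm}\label{plane}
Let $H=\mathbb R^2$, and let $\zeta$ be the unit vector $\rho_0^{-1}\big(\frac{L-\mu+2\beta}{L+\mu},\lambda\big)$. Put
\begin{gather*}
Q=\begin{pmatrix}\zeta_1&\zeta_2\\\zeta_2&-\zeta_1\end{pmatrix},\qquad f(x)=\frac{L+\mu}4|x|^2-\frac{L-\mu}4\langle Qx,x\rangle,\\
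\B(x)=(-\beta\langle\zeta,x\rangle,0),\qquad K(x)=\mathbb R\times\{\lambda\langle\zeta,x\rangle\}.
\end{gather*}
The eigenvalues of $Q$ are $\pm1$, so this problem is in $\Q$. With $h=\gamma(L+\mu)/2$,
\[
T_\gamma=I-\operatorname{diag}(h,1)\,(I-\rho_0\zeta\zeta^{\top}).
\]
For $h=1$ we get $T_\gamma=\rho_0\zeta\zeta^\top$. So $\rho_0$ is the exact worst-case rate of \eqref{GP} with step $2/(L+\mu)$. If $\rho_0=1$, every multiple of $\zeta$ is a solution. If $\rho_0>1$, we can decrease $\beta$ and $\lambda$ until $\rho_0=1$. Thus Assumption \ref{ass} is necessary for uniqueness on $\Q$.

Now let $\beta=0$, $\lambda<\lambda_*$, $q\le\frac14$ and $0<\gamma\le2/L$. This range includes all steps allowed in \cite{YJS}. The smallest eigenvalue of $I-T_\gamma$ is
\[
\min_{x\ne0}\frac{|x|^2-\rho_0\langle\zeta,x\rangle^2}{x_1^2/h+x_2^2}\le(1+q)(1-\rho_0)\le2q,
\]
as one sees by taking $x=\zeta$. Also $1-\rho_0\le\lambda_*^2-\lambda^2\le4\sqrt q\,(\lambda_*-\lambda)$. So $T_\gamma$ has an eigenvalue $\chi\in[\frac12,1)$ with
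\[
1-\chi\le6\sqrt q\,(\lambda_*-\lambda).
\]
In \eqref{YJS} we have $y_k=(1-\theta_k)x_k+\theta_kz_k$. Hence each of \eqref{GP}--\eqref{YJS} only forms convex combinations and applies $T_\gamma$ once per iteration. Start at a unit eigenvector for $\chi$, with $z_{-1}=z_0$ in \eqref{YJS}. The error after $k$ iterations is then at least $\chi^k$, for any choice of $\alpha_k$ and $\theta_k$. These methods therefore need at least a constant times $\sqrt{L/\mu}\,(\lambda_*-\lambda)^{-1}\log(1/\varepsilon)$ iterations.
\end{exm}

\noindent
Table \ref{tab} lists some values for $\beta=0$. For $L/\mu=100$, condition \eqref{NO} allows only $\lambda$ up to about $5\cdot10^{-5}$, and \cite{NS} allows $\lambda<0.01$. Algorithm \ref{alg} converges for all $\lambda<\lambda_*\approx0.198$.

\begin{table}[H]
\centering
\caption{Rates of gradient projection ($\rho_0$) and of Algorithm \ref{alg} ($\rho_*$), rounded}\label{tab}
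\begin{tabular}{ccccc}
\toprule
$L/\mu$&$\lambda$&$1-\rho_0$&$1-\rho_*$&$\theta_*$\\
\midrule
$10^2$&$0$&$1.98\cdot10^{-2}$&$1.00\cdot10^{-1}$&$0.190$\\
$10^2$&$0.10$&$1.47\cdot10^{-2}$&$7.74\cdot10^{-2}$&$0.149$\\
$10^2$&$0.15$&$8.39\cdot10^{-3}$&$4.19\cdot10^{-2}$&$0.100$\\
$10^2$&$0.19$&$1.56\cdot10^{-3}$&$6.93\cdot10^{-3}$&$0.100$\\
\midrule
$10^4$&$0$&$2.00\cdot10^{-4}$&$1.00\cdot10^{-2}$&$0.0199$\\
$10^4$&$0.010$&$1.50\cdot10^{-4}$&$8.13\cdot10^{-3}$&$0.0162$\\
$10^4$&$0.015$&$8.75\cdot10^{-5}$&$4.91\cdot10^{-3}$&$0.0100$\\
$10^4$&$0.019$&$1.95\cdot10^{-5}$&$9.79\cdot10^{-4}$&$0.0100$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
We determined the best dimension-free linear rate of first-order methods for QVIs whose operator is the gradient of a smooth strongly convex function plus a Lipschitz term. An inertial algorithm with constant parameters and one projection per iteration attains this rate. For gradient operators, inertia saves a factor of order $\sqrt{L/\mu}$ all the way to the uniqueness threshold. The inertial factor that achieves this is itself of order $\sqrt{L/\mu}$, which supports the proposal in \cite{YJS} to allow factors outside $[0,1]$. Our bounds on the worst-case error differ by a factor independent of $k$; we have not determined the exact error for a fixed number of rounds.

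\end{document}
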